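# Minimax selection of active predictors in binary regression without Ruud's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a binary response depends on at most $s$ of $p$ random predictors through an unknown monotone function of a linear combination, whose coefficient vector has unit length. We determine, up to logarithmic factors, how large the non-zero coefficients must be for the true active set to be recoverable when the distribution of the predictors is also unknown. The predictors are sub-Gaussian and satisfy two bounded density conditions. The response function has Hölder smoothness $\alpha\in[1,2]$, and its slope is bounded below on a central interval. We observe $N$ predictor vectors, $n$ of them with responses, where $n$ exceeds $s$ by a polylogarithmic factor. For coefficient sizes up to order $s^{-1/2}$ the threshold is
$$n^{-1/2}+(s/n)^{\alpha/2}(s/N)^{1/2}.$$
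Thus, if $N=n$ and the coefficients are of order $s^{-1/2}$, selection takes about $s^{3/2}$ observations for $\alpha=1$ and $s^{4/3}$ for $\alpha=2$, against $s\log p$ for standard normal predictors. The lower bound holds for every $\alpha\ge1$. Its second term arises already for nearly normal predictors, and persists when the support of the Kullback-Leibler projection on the logistic model is known. The selector attaining the upper bound is not computationally efficient.

**Keywords:** misspecification, binary single index model, active set of predictors, linear regressions condition, minimax rate, unlabelled data

*AMS Subject Classification*: Primary 62J12, Secondary 62C20, 62G08

## 1. Introduction

Let $(X,Y)\in R^p\times\{0,1\}$ be a random vector such that
$$P(Y=1|X=x)=q(\beta^Tx),\tag{1}$$
where the response function $q$ is nondecreasing and unknown. The intercept and the scale can be absorbed into $q$, so we take $\|\beta\|=1$. We want to find the active set $t=\{j:\beta_j\ne0\}$, knowing that it has at most $s$ elements and that $|\beta_j|\ge\varepsilon$ for $j\in t$.

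In practice one usually fits a logistic model, with $q_L(u)=e^u/(1+e^u)$ in place of $q$. The fit estimates the Kullback-Leibler (KL) projection $(\beta_0^*,\beta^*)$, which solves the normal equations
$$E\big[(Y-q_L(\beta_0^*+\beta^{*T}X))(1,X^T)^T\big]=0.\tag{2}$$
Selectors built on this fit, such as those in [13], therefore aim at $t^*=\{j:\beta^*_j\neq0\}$. We leave the intercept out of both $t$ and $t^*$.

Ruud [20] and Li and Duan [14] showed that $\beta^*$ is proportional to $\beta$ when $E(X|\beta^TX)$ is linear. Hall and Li [8] proved that in high dimension this condition holds approximately for most directions, which gives no guarantee for a particular $\beta$. Kubkowski and Mielniczuk [12] showed that without it $t$ and $t^*$ can be related in any way, even for monotone $q$. This leaves a basic question. If Ruud's condition is not available, how much data does it take to find $t$ itself?

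For normal predictors an unknown response function costs nothing in order of magnitude. Neykov, Liu and Cai [16] show that, for $\varepsilon$ of order $s^{-1/2}$ and under conditions on the covariance matrix, order $s\log(p-s)$ observations suffice, as in the linear model. For general predictors the literature concentrates on estimation; see [1], [17], and [2] for fixed $p$. The closest result is that of Dai, Song, Barber and Raskutti [7], who estimate $\beta$ with Euclidean error of order $s^{1/2}n^{-1/3}\log(np)$ for monotone Lipschitz $q$. Any such estimator can be thresholded. However, even the parametric error $(s/n)^{1/2}$ would justify this only for $n$ of order $s/\varepsilon^2$, which is $s^2$ in the case above.

We show that the answer lies strictly between these two. Under the conditions of Section 2, with $q$ of smoothness $\alpha\in[1,2]$, large $s$ and $\varepsilon\le cs^{-1/2}$, the minimax sample size is
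$$\varepsilon^{-2}+s\,\varepsilon^{-2/(\alpha+1)}\tag{3}$$
up to logarithmic factors. We also find the exact trade-off with additional observations of $X$ alone. The second term of (3) is the cost of passing from $t^*$ to $t$: it is incurred even when $t^*$ is given and one only has to decide whether $t=t^*$. To our knowledge, neither the lower nor the upper bound in (3) was known.

A related term $s\log p/n$ occurs in inference for one coefficient of a sparse linear model with unknown design [5]. There it is caused by many tiny coefficients in unknown positions. In our lower bound all the other active coefficients are of order $s^{-1/2}$, and their positions and signs are known.

The lower bound uses an inactive predictor whose conditional mean oscillates along the true index, in phase with a small ripple in $q$. Neither oscillation can be detected, but their product looks like a direct effect. Perturbing two nuisance functions in a common random direction is a device of Robins et al. [18], and oscillation along a hidden direction is familiar from [4]. The difficulty here is that a monotone $q$ reveals much about the index, so the usual comparison of a mixture with one fixed distribution fails. We overcome it by splitting the normal predictors into two independent halves.

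The upper bound uses weights that balance a class of regression functions, as in [9], [11], and a greedy step of the kind used in [15]. To prove that suitable weights exist we resample one predictor given the others, as in [6]. The selector itself does not know this conditional distribution.

Section 2 gives the assumptions and two lemmas. Section 3 contains the bounds and their consequences. Section 4 gives examples, and Section 5 lists what remains open. The lemmas are proved in the Appendix.

## 2. Preliminaries

We observe $N$ independent copies of $X$. For $n\le N$ of them, called labelled, we also observe the response. The usual setting is $N=n$. We assume $p\ge2$ and write $\Lambda=\log(pN)$.

Fix $K\ge1$, $a>0$ and $\alpha\ge1$. Let $\mathcal M=\mathcal M(p,s,\varepsilon)$ be the class of distributions satisfying (1) and the following conditions.

**(A1)** $E\exp((u^TX)^2/K^2)\le2$ for every unit vector $u$.

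**(A2)** For all orthonormal $u,u'$, the pair $(u^TX,u'^TX)$ has a density bounded by $K$.

**(A3)** Each $X_j$ has a conditional density bounded by $K$ given the remaining predictors $X_{-j}$.

**(A4)** The function $q:R\to(0,1)$ is nondecreasing and $K$-Lipschitz, and $q'\ge a$ almost everywhere on $[-3K,3K]$. With $l=\lceil\alpha\rceil-1$, it has $l$ derivatives and $|q^{(l)}(u)-q^{(l)}(u')|\le K|u-u'|^{\alpha-l}$.

**(A5)** $\|\beta\|=1$, $|t|\le s$, and $|\beta_j|\ge\varepsilon$ for $j\in t$.

Conditions (A2) and (A3) are nonlinear analogues of the absence of collinearity. No smoothness of the distribution of $X$ is required. The minimax probability of incorrect selection is
$$\mathcal R(n,N)=\inf_{\hat t}\sup_{\mathcal M}P(\hat t\ne t).$$
The selector $\hat t$ may depend on $K,a,\alpha,s$ and $\varepsilon$. The letters $c,C$ denote positive constants depending at most on $K,a,\alpha$. By (A1),
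$$P(|u^TX|>2K)\le 2e^{-4}<0.04\qquad\text{for }\|u\|\le1.\tag{4}$$

On a sample of size $m$ we identify a function with the vector of its values. We write $\langle f,g\rangle_m=m^{-1}\sum_if_ig_i$ and $\|f\|_m^2=\langle f,f\rangle_m$.

We use Bernstein's inequality and Hoeffding's inequality, the latter also for sampling without replacement [10]. We also use the Vapnik-Chervonenkis (VC) inequality [3]: for a class of sets of VC dimension $V$, with probability at least $1-e^{-x}$ all empirical frequencies are within $C((V+x)/m)^{1/2}$ of the probabilities. Finally, total variation distance is at most $\sqrt{\chi^2}$, the quantity $1+\chi^2$ is multiplicative over independent observations, and the two error probabilities of any test sum to at least one minus the total variation distance [21].

**LEMMA 2.1** *Let $F_1,F_2$ be analytic in a neighbourhood of the strip $|\mathrm{Im}\,u|\le1$ and bounded by $B$ on the strip. Let $\xi\sim\mathcal N(0,I_m)$, $x_1,x_2\in R$, and let $k,u_1,u_2\in R^m$ satisfy $|u_1^Tk|\le1$ and $|u_2^Tk|\le1$. Then*
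$$\big|E\,F_1(x_1+u_1^T\xi)F_2(x_2+u_2^T\xi)e^{ik^T\xi}\big|\le B^2e^{-\|k\|^2/2}.$$

**LEMMA 2.2** *Assume (A1), let $1\le\alpha\le2$, and take a sample of $m$ copies of $X$.*

*(i) For fixed $d\in R^p$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\big\|\min\{|d^TX|,|d^TX|^\alpha\}\big\|_m^2\le C\big(\|d\|^{2\alpha}+\|d\|^2x/m\big).$$

*(ii) If $m\ge k\Lambda$, then with probability at least $1-(pN)^{-3}$ we have $\|u^TX\|_m\le C\|u\|$ for all $u$ with at most $k$ non-zero coordinates.*

## 3. Main results

### 3.1. *Lower bound*

**THEOREM 3.1** *Let $\alpha\ge1$. Let $K$ be large enough in terms of $\alpha$, and $a$ small enough in terms of $K$. There are constants $c$ and $s_0$ such that, if $s_0\le s\le p$, $s\log N\le n\le N$ and*
$$\varepsilon\le c\min\Big\{s^{-1/2},\ (\log N)^{-(\alpha+1)/2}\Big(\frac sn\Big)^{\alpha/2}\Big(\frac sN\Big)^{1/2}\Big\},\tag{5}$$
*then $\mathcal R(n,N)\ge0.45$. More precisely, $\mathcal M$ contains two finite families $(P_v)$ and $(Q_v)$, all with the same set $t^*$, such that:*

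*(i) under $Q_v$, $X\sim\mathcal N(0,I_p)$ and $t=t^*$;*

*(ii) under $P_v$, the ratio of the density of $X$ to the standard normal density is within $(s/N)^{1/2}$ of 1, and $t$ is $t^*$ with one element removed;*

*(iii) the distributions of the data, averaged over $v$ in each family, are at total variation distance at most $0.1$.*

*Proof.* The bound on $\mathcal R$ follows from (i)-(iii), since a selector gives a test of $t=t^*$.

*Step 1: the two families.* We choose a small constant $c_0$, then a small $c$, and then a large $s_0$. Put $m=\lfloor(s-1)/2\rfloor$, $\varepsilon'=2\varepsilon$ and
$$\gamma=(8\log N)^{1/2},\qquad D=c_0(s/n)^{1/2},\qquad\omega=\gamma/D,\qquad\delta=\omega^{-\alpha}/4,\qquad\tau=2\varepsilon'/\delta.$$
The assumptions give
$$D\gamma\le3c_0,\qquad\delta\omega\le1/4,\qquad\varepsilon'\gamma\le\delta\le D,\qquad\tau\gamma\le c_0(s/N)^{1/2}.\tag{6}$$
Define
$$U_0=\frac1{\sqrt{2m}}\sum_{k\le2m}X_k,\qquad G_k=\frac{X_{2k-1}-X_{2k}}{\sqrt2}\quad(k\le m),\qquad Z=X_{2m+1},$$
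and let $\bar Z=ZI\{|Z|\le\gamma\}$. For $v\in\{\pm m^{-1/2}\}^m$ let $U_v=U_0+Dv^TG$. This is a combination of $X_1,\dots,X_{2m}$ with coefficients $(1\pm D)/\sqrt{2m}$.

With $\xi\sim\mathcal N(0,1)$, put
$$h=\tfrac14+\tfrac12q_L,\qquad q_0(u)=Eh(u+D\xi),\qquad q_1(u)=q_0(u)+\delta q_0'(u)\cos\omega u.$$
The families are as follows.

- Under $Q_v$, $X$ is standard normal and $P(Y=1|X)=q_0(U_v+\varepsilon'Z)$.
- Under $P_v$, $X$ has density $1+\tau\bar Z\cos\omega U_v$ with respect to the standard normal law, and $P(Y=1|X)=q_1(U_v)$.

Thus $Z$ is active under $Q_v$ and inactive under $P_v$. By (6), the density ratio satisfies the bound in (ii) and lies in $[1/2,3/2]$. This implies (A1)-(A3) for $K\ge2$.

Since $|q_L''|\le q_L'$, we have $|q_0''|\le q_0'$. Hence $q_0'/2\le q_1'\le3q_0'/2$ by (6). Moreover, $1/5\le q_1\le4/5$, $q_0'(u)\ge ce^{-|u|}$, and each derivative of $q_0$ is bounded uniformly in $D$. The derivatives of $q_1-q_0$ of orders $l$ and $l+1$ are bounded by $C\delta\omega^l$ and $C\delta\omega^{l+1}$. Its Hölder constant is therefore at most $C\delta\omega^\alpha\le C$. Normalizing the coefficient vectors rescales the argument of the response functions by a factor in $[1,2]$. So (A4) holds for the stated $K$ and $a$, and (A5) follows from $\varepsilon\le cs^{-1/2}$.

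*Step 2: the set $t^*$.* Under $Q_v$ the predictors are normal and the response function is strictly increasing. Hence $t^*=t=\{1,\dots,2m+1\}$ by Proposition 3.8 of [12].

Under $P_v$, the component of $X$ orthogonal to $U_v$ and $Z$ is centred and independent of $(U_v,Z,Y)$. By (2), the fitted index has the form $\beta_0^*+\eta U_v+\zeta Z$. As $1/5\le q_1\le4/5$, the logistic risk of an index is at least one fifth of its mean absolute value. The minimal risk is at most $\log2$, so $\beta_0^*,\eta,\zeta$ are bounded by a constant.

The variable $U_v$ is centred normal. Given $U_v$, the conditional mean of a function of $Z$ has the form $c_1+c_2\cos\omega U_v$, which is even in $U_v$. If $\eta=0$, then (2) would give $EU_vq_1(U_v)=0$. This is false because $q_1$ is strictly increasing.

Next, $E(Z|U_v)$ is a positive multiple of $\cos\omega U_v$. If $\zeta=0$, then (2) would give
$$E\big[(q_1(U_v)-q_L(\beta_0^*+\eta U_v))\cos\omega U_v\big]=0.$$
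By repeated integration by parts, the left side equals $\frac\delta2Eq_0'(U_v)+O(\omega^{-\alpha-1})$. This is positive when $s_0$, and hence $\omega$, is large. Thus $\eta\zeta\neq0$, and $t^*=\{1,\dots,2m+1\}$ under $P_v$ too.

*Step 3: the oscillating part.* Write $y=2Y-1$. We take densities with respect to the law under which $X$ is standard normal and $y$ is an independent random sign. Let $A(u)=1+y(2q_0(u)-1)$. Since $\delta\tau=2\varepsilon'$, the density of $P_v$ is
$$(1+\tau\bar Z\cos\omega U_v)\big(A(U_v)+2\delta yq_0'(U_v)\cos\omega U_v\big)=\rho_v+O_v,$$
where
$$\rho_v=A(U_v)+2\varepsilon'y\bar Zq_0'(U_v),$$
$$O_v=\big(\tau\bar ZA(U_v)+2\delta yq_0'(U_v)\big)\cos\omega U_v+2\varepsilon'y\bar Zq_0'(U_v)\cos2\omega U_v.$$

Let $R_v$ be the law with density $\rho_v$. Its $X$-marginal is standard normal. The density of $Q_v$ is at least $1/2$ and differs from $\rho_v$ by at most $C(\varepsilon^2Z^2+\varepsilon|Z|I\{|Z|>\gamma\})$. Therefore
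$$n\chi^2(R_v,Q_v)\le C(n\varepsilon^4+N^{-1}).$$
By (5), $\varepsilon\le cs/n$ and $\varepsilon\le cs^{-1/2}$, so $n\varepsilon^4\le c^4$. Hence the distributions of the data under $R_v$ and $Q_v$ are within $0.05$ in total variation. It remains to compare the averages of $P_v$ and $R_v$.

*Step 4: splitting the predictors.* Enlarge the reference space by writing $G=(G'+G'')/\sqrt2$, with $G',G''$ independent and standard normal. Put
$$U_v'=U_0+\sqrt2Dv^TG',\qquad\ell_v=1+y(2h(U_v')-1)+2\varepsilon'y\bar Zh'(U_v').$$
Under the reference law, $U_v'-U_v=Dv^T(G'-G'')/\sqrt2$ is $\mathcal N(0,D^2)$ and independent of $(X,y)$. The definition of $q_0$ then gives $E(\ell_v|X,y)=\rho_v$.

By (6), $\ell_v\ge1/4\ge|O_v|$. So $\ell_v$ and $\ell_v+O_v$ are probability densities on the enlarged space, and their $(X,y)$-marginals are $R_v$ and $P_v$. For an unlabelled observation the same holds with $\ell_v=1$ and $O_v=\tau\bar Z\cos\omega U_v$.

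Let $\bar R$ and $\bar P$ be the laws of the enlarged data, averaged over uniform $v$. Taking marginals does not increase total variation, so it suffices to show that $\chi^2(\bar P,\bar R)$ is small.

Let $\mathcal A$ consist of the responses, the vectors $G'$, and the components of the predictors orthogonal to $G$, for all observations. The densities $\ell_v$ depend only on $\mathcal A$. Thus under $\bar R$ the vectors $G''$ are standard normal and independent of $(v,\mathcal A)$. If $\pi(\cdot|\mathcal A)$ is the posterior law of $v$ under $\bar R$, then
$$\frac{d\bar P}{d\bar R}=\sum_v\pi(v|\mathcal A)\prod_{i\le N}\Big(1+\frac{O_v}{\ell_v}\Big)_i .$$
Consequently
$$1+\chi^2(\bar P,\bar R)=E\prod_{i\le N}E''\Big[\Big(1+\frac{O_v}{\ell_v}\Big)\Big(1+\frac{O_{v'}}{\ell_{v'}}\Big)\Big]_i.\tag{7}$$
Here $E''$ integrates over $G''$. The outer expectation is over $\mathcal A$ under $\bar R$ and two independent draws $v,v'$ from $\pi(\cdot|\mathcal A)$.

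*Step 5: the second moment.* For fixed $\mathcal A$ we have $U_v=x_v+Dv^TG''/\sqrt2$ with a real $x_v$. Also
$$O_v=\sum_{j=\pm1,\pm2}F_j(U_v)e^{ij\omega U_v},$$
where the $F_j$ are analytic and bounded by an absolute constant on $|\mathrm{Im}\,u|\le2$.

Apply Lemma 2.1 with $k=\gamma jv/\sqrt2$ and with $k=\gamma(jv+j'v')/\sqrt2$. This is allowed because $2D\gamma\le1$. In the first case $\|k\|^2\ge\gamma^2/2$, and in the second the same holds if $|v^Tv'|\le1/2$. Since $e^{-\gamma^2/4}=N^{-2}$,
$$|E''O_v|\le CN^{-2},\qquad|E''O_vO_{v'}|\le CN^{-2}\quad\text{if }|v^Tv'|\le1/2.$$
For such pairs the product in (7) is at most $e^{C/N}$.

For the other pairs use $|O_v|\le C(\tau\gamma+\delta)$ on labelled observations and $|O_v|\le\tau\gamma$ on unlabelled ones. By (6), the product is at most
$$\exp\big(C/N+CN\tau^2\gamma^2+Cn\delta^2\big)\le\exp\big(C/N+Cc_0^2s\big).$$

We now bound the probability of these pairs. Let $\ell_0$ be $\ell_v$ with $v$ replaced by 0, and let $E_0$ be the corresponding expectation for $\mathcal A$. Put $L_v=\prod_{i\le n}(\ell_v/\ell_0)_i$. As $|\ell_v-\ell_0|\le CD|v^TG'|$, we have $E_0L_v^2\le e^{CnD^2}$.

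Under $E_0$, draw $v'$ from $\pi(\cdot|\mathcal A)$, and draw $v$ uniformly and independently of $(\mathcal A,v')$. Bayes' formula, the Cauchy-Schwarz inequality and Hoeffding's inequality show that, for the pair in (7),
$$P(|v^Tv'|>1/2)=E_0\big[L_vI\{|v^Tv'|>1/2\}\big]\le e^{Cc_0^2s}\,(2e^{-m/8})^{1/2}.$$
Altogether,
$$1+\chi^2(\bar P,\bar R)\le e^{C/N}\big(1+2e^{Cc_0^2s-m/16}\big),$$
where $C$ does not depend on $c_0$. For small $c_0$ and large $s_0$ this gives $\chi^2(\bar P,\bar R)\le0.05^2$. Together with Step 3, it proves (iii). ■

*Remark* 3.2 For the same $K,a$ and $s\ge2$, we also have $\mathcal R(n,N)\ge0.45$ whenever $\varepsilon\le cn^{-1/2}$. Indeed, for standard normal $X$ the models $h(X_1)$ and $h(X_1+2\varepsilon X_2)$ are at $\chi^2$ distance at most $C\varepsilon^2$.

If $X$ is known to be standard normal, this is essentially the only obstruction. Stein's identity gives $E(XY)=\beta\,Eq'(\beta^TX)$, so thresholding the sample means of $X_jY$ recovers $t$ once $\varepsilon\ge C(\log(pn)/n)^{1/2}$. Theorem 3.1 shows that this guarantee can fail, for every selector, under a relative change of the density of size $(s/N)^{1/2}$.

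### 3.2. *Upper bound*

**THEOREM 3.3** *Let $1\le\alpha\le2$, $K\ge1$ and $a>0$. There is a constant $C_0$ such that, if $C_0s\Lambda^6\le n\le N$ and*
$$\varepsilon\ge C_0\Lambda^{3/2}\Big\{n^{-1/2}+\Big(\frac sn\Big)^{\alpha/2}\Big(\frac sN\Big)^{1/2}\Big\},\tag{8}$$
*then $\mathcal R(n,N)\le1/n$.*

The selector has three stages. The first estimates the direction of $\beta$ with some error $r$. The second finds a small set outside which $\beta$ has norm $O(r^\alpha)$. On thin slices of the estimated index, the regression function is then within $O(r^\alpha)$ of an affine function of the variables in this set. The third stage tests each predictor with weights that remove the affine part and reduce the remainder by a further factor of about $(s/N)^{1/2}$.

*Proof.* Split the labelled observations into three parts of size $\lfloor n/3\rfloor$. At each stage we condition on the data used earlier. "With high probability" means with conditional probability at least $1-(pN)^{-3}$. We use at most $C(p+\log n)$ such events, so all of them hold with probability at least $1-1/n$. The constant $C_0$ is chosen last. Write $\mu(x)=q(\beta^Tx)$ and $H=(s+\sqrt n)\Lambda$.

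*Step 1: a preliminary direction.* For each support, choose an $n^{-1/2}$-net of the vectors that satisfy (A5) and have this support. Choose also an $n^{-1/2}$-net of the functions satisfying (A4), in the supremum norm on $[-2K\sqrt\Lambda,2K\sqrt\Lambda]$. Take each net inside the set that it covers.

Let $\mathcal F$ be the set of resulting pairs $(b,g)$, and identify a pair with $f(x)=g(b^Tx)$. The usual covering bounds for balls and Lipschitz functions give $\log|\mathcal F|\le CH$. By (A1), some $f^\circ=(b^\circ,g^\circ)\in\mathcal F$ satisfies
$$\mathrm{supp}\,b^\circ=t,\qquad\|b^\circ-\beta\|\le n^{-1/2},\qquad E(f^\circ-\mu)^2\le C/n.\tag{9}$$

Let $\hat f=(\hat b,\hat g)$ be the least squares fit over $\mathcal F$ on the first part. The variable $(Y-f)^2-(Y-\mu)^2$ is bounded by 1, has mean $E(f-\mu)^2$, and has variance at most four times its mean. Bernstein's inequality and a union bound give $E(\hat f-\mu)^2\le CH/n$ with high probability.

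Write $\beta=\kappa\hat b+d$ with $d\perp\hat b$, and suppose $d\neq0$. Fix the value of $\hat b^TX$. By (A4), the values of $d^TX/\|d\|$ for which $|\beta^TX|\le2K$ and $|\mu-\hat f|\le ac\|d\|$ lie in an interval of length $2c$. By (A2) and (4),
$$P\big(|\mu-\hat f|\le ac\|d\|\big)\le8K^2c+0.08\le1/2$$
for small $c$. Thus $E(\hat f-\mu)^2\ge c\|d\|^2$, and
$$\|d\|\le r:=C_1(H/n)^{1/2}\tag{10}$$
for a constant $C_1\ge1$.

We have $r^\alpha\ge r^2\ge\Lambda n^{-1/2}$. The assumptions imply that
$$r\Lambda,\qquad\frac{\Lambda}{\varepsilon\sqrt n},\qquad\frac{r^\alpha}{\varepsilon}\Big(\frac HN\Big)^{1/2}\tag{11}$$
can all be made arbitrarily small by increasing $C_0$. For the last quantity use the second term of (8) if $s\ge\sqrt n$, and the first term otherwise.

*Step 2: strata.* Divide $[-2K,2K]$ into at most $C/r$ intervals $I$ of length at most $r$. A vector $u$ with $\|u\|\le1$ defines the strata $\{x:u^Tx\in I\}$.

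Suppose that $g$ satisfies (A4) and $b=\kappa u+d$ with $|\kappa|\le1$. On the stratum with interval $I$,
$$g(b^Tx)=A_I+B_Ib^Tx+e(x),\tag{12}$$
where
$$a\le B_I\le K,\qquad|e(x)|\le C\big(r^\alpha+\min\{|d^Tx|,|d^Tx|^\alpha\}\big).$$
For $\alpha>1$ this follows by expanding $g$ at $\kappa$ times the midpoint of $I$, using both the Hölder and the Lipschitz bound. For $\alpha=1$ take $B_I=a$. We set $e=0$ outside the strata.

For a sample and a set $S$ of predictors, define $\Gamma(u,S)$ as follows. It sets a vector to zero outside the strata. Within each stratum it takes the residuals from least squares regression on 1 and $X_k$, $k\in S$. This is an orthogonal projection, and it commutes with multiplication by functions constant on strata.

We shall always have $|S|\le Cs\log n$. Since $s\le r^2n/\Lambda$,
$$(|S|+2)\times(\text{number of strata})\le Crn.\tag{13}$$

*Step 3: a set that carries most of $\beta$.* Let $k=C_2s$ and $J=\lceil C_3\log n\rceil$, where the integer $C_2\ge2$ and the constant $C_3$ are chosen below. Divide the second part into $J$ batches of size $m\ge cn/\log n$. Start with $S=\mathrm{supp}\,\hat b$. On each batch compute
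$$z_j=\langle X_j,\Gamma Y\rangle_m,\qquad\Gamma=\Gamma(\hat b,S),$$
and add to $S$ the set $T$ of indices of the $k$ largest $|z_j|$ (all indices if $k\ge p$). We claim that at the end
$$\|\beta_{S^c}\|\le C_4r^\alpha\tag{14}$$
for a constant $C_4\ge1$.

Consider one batch. Put $\theta=\beta_{S^c}$ and $\rho=\|\theta\|$, and suppose that $\rho>C_4r^\alpha$. We first show that with high probability
$$\|\Gamma(\theta^TX)\|_m\ge c\rho.\tag{15}$$
For affine functions $\ell_I$ of $x_S$, consider the set
$$\bigcup_I\big\{x:\hat b^Tx\in I,\ |\theta^Tx/\rho-\ell_I(x_S)|\le c\big\}.$$
The vector $\hat b$ is supported in $S$, and $\theta$ outside $S$. So the linear part of $\theta^Tx/\rho-\ell_I(x_S)$ has a component of length at least 1 orthogonal to $\hat b$. By (A2), the set has probability at most $8K^2c$.

By (13), these sets form a class of VC dimension at most $Crn\le Cr\Lambda m$. By (11) and the VC inequality, for small $c$ each of them contains at most a quarter of the batch. By (4), at most a quarter of the batch lies outside the strata. Taking for $\ell_I$ the least squares fits proves (15).

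Write $z=\bar z+\zeta$, where $\bar z_j=\langle X_j,\Gamma\mu\rangle_m$. Lemma 2.2(ii) and Hoeffding's inequality give $\|\zeta\|_\infty\le\nu:=C(\Lambda/m)^{1/2}$ with high probability. By (11), $\nu/\varepsilon$ is arbitrarily small.

By (12), $\Gamma\mu=B\,\Gamma(\theta^TX)+\Gamma e$, where $B$ equals $B_I$ on each stratum. Since $\Lambda/m\le Cr^2$, Lemma 2.2(i) gives $\|e\|_m\le Cr^\alpha$. Now use (15) and Lemma 2.2(ii). For large $C_4$ we obtain
$$\bar z^T\theta\ge c_1\rho^2,\qquad\|\bar z_T\|\le C_5\rho,$$
with constants not depending on $C_2$ or $C_3$.

For $j\notin T$ we have $|z_j|\le\|z_T\|/\sqrt k$, and hence $|\bar z_j|\le C_5\rho/\sqrt k+2\nu$. By (A5), $\|\theta\|_1\le\min\{\sqrt s\rho,\rho^2/\varepsilon\}$. Therefore
$$c_1\rho^2\le\bar z^T\theta\le C_5\rho\|\theta_T\|+C_5\rho^2(s/k)^{1/2}+2\rho^2\nu/\varepsilon.$$
For large $C_2$ and $C_0$ this yields $\|\theta_T\|\ge c_1\rho/(2C_5)$. So each batch multiplies $\rho$ by at most a fixed factor below 1, until (14) holds. As $r^\alpha\ge n^{-1/2}$, the claim follows for large $C_3$.

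*Step 4: the tests.* Let $\mathcal C$ consist of the pairs $(b,g)\in\mathcal F$ such that $b$ is within $2r$ of the line spanned by $\hat b$ and $\|b_{S^c}\|\le2C_4r^\alpha$. By (9), (10) and (14), $f^\circ\in\mathcal C$.

If $|\hat b_j|>5r$, we declare $j$ active, which is correct by (10). Fix any other $j$. Pool the predictors of the third part with the unlabelled ones, and put these $M\ge N/4$ points in random order. With $\lambda=c_2\varepsilon$, consider the following linear constraints on $w\in R^M$:
$$\begin{aligned}&\|w\|_\infty\le C_6\sqrt\Lambda,\\&|\langle w,f\rangle_M|\le\lambda&&\text{for }f\in\mathcal C\text{ with }b_j=0,\\&\mathrm{sign}(b_j)\langle w,f\rangle_M\ge5\lambda&&\text{for }f\in\mathcal C\text{ with }b_j\ne0.\end{aligned}\tag{16}$$
Step 5 shows that, for suitable $c_2$ and $C_6$, they have a solution with high probability. Let $\hat w$ be the solution of least Euclidean norm, or 0 if there is none. Let $W_j$ be the mean of $\hat w_iY_i$ over the labelled points of the pool. We declare $j$ active if $|W_j|>3\lambda$.

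Attach unobserved responses to the unlabelled points. The positions of the labelled points are independent of all the pooled pairs. So $W_j$ is the mean of a sample drawn without replacement from $(\hat w_iY_i)_{i\le M}$. Apply Hoeffding's inequality to this sampling, to the responses given the predictors, and to the sample mean of $|\mu-f^\circ|$. Using (9) and (11), we get with high probability
$$|W_j-\langle\hat w,f^\circ\rangle_M|\le C\Lambda/\sqrt n\le\lambda.$$
Since $\mathrm{supp}\,b^\circ=t$, the constraints (16) show that the decision is correct.

*Step 5: existence of the weights.* Let $u$ be $\hat b$ with its $j$-th coordinate set to zero, and let $\Gamma=\Gamma(u,S\setminus\{j\})$. This projection depends only on the values of $X_{-j}$. Every candidate in $\mathcal C$ can be written as $b=\kappa u+d$, where $|\kappa|\le1$, $\|d\|\le7r$, and $d$ has at most $2s$ non-zero coordinates.

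For each pooled point $X$, form $X'$ by redrawing the $j$-th coordinate from its conditional law given $X_{-j}$. Put $\sigma=\mathrm{sign}(X_j-X_j')$. Given the unordered pairs $\{X,X'\}$, the $\sigma_i$ are independent symmetric signs. We show that $w=\Gamma\sigma$ satisfies (16) with high probability. The selector does not need this vector; it only shows that (16) can be solved.

For $f\in\mathcal C$, monotonicity gives $f(X)=\bar f+\sigma\tilde f$, where
$$\bar f=\tfrac12\big(f(X)+f(X')\big),\qquad\tilde f=\tfrac12\,\mathrm{sign}(b_j)\,|f(X)-f(X')|.$$
These vectors and $\Gamma$ are determined by the unordered pairs. Write $\Gamma=\chi-\Pi$, where $\chi$ is multiplication by the indicator of the strata. By (13), $\Pi$ is an orthogonal projection of rank at most $Crn$. Then
$$\langle w,f\rangle_M=\langle\sigma,\Gamma\bar f\rangle_M-\langle\Pi\sigma,\sigma\tilde f\rangle_M+\langle1,\chi\tilde f\rangle_M.\tag{17}$$
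We bound the three terms, with high probability and simultaneously over $\mathcal C$.

For the first term, apply (12) at $X$ and at $X'$. Both have the law of the predictors, and they lie in the same stratum. The projection $\Gamma$ removes $A_I$ and the contribution of $S\setminus\{j\}$. The rest of $b$ has norm at most $|b_j|+2C_4r^\alpha$, so Lemma 2.2(ii) controls its contribution. Lemma 2.2(i) with $x=CH$ and a union bound give $\|e\|_M\le C(r^\alpha+r^2)\le Cr^\alpha$. Thus $\|\Gamma\bar f\|_M\le C(|b_j|+r^\alpha)$. Hoeffding's inequality for the signs and another union bound yield
$$|\langle\sigma,\Gamma\bar f\rangle_M|\le C(|b_j|+r^\alpha)(H/N)^{1/2}.\tag{18}$$

For the second term, Hoeffding's inequality gives $|(\Pi\sigma)_i|\le C(\Lambda\Pi_{ii})^{1/2}$ for all $i$. This proves the first line of (16). Summing over $i$, it also gives $\|\Pi\sigma\|_M^2\le Cr\Lambda$. By the Lipschitz condition and Lemma 2.2(ii), $\|\tilde f\|_M\le C|b_j|$. Hence
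$$|\langle\Pi\sigma,\sigma\tilde f\rangle_M|\le C(r\Lambda)^{1/2}|b_j|.\tag{19}$$

For the third term, (A3) gives $P(|X_j-X_j'|<1/(20K))\le0.1$. By Lemma 2.2(ii), the fraction of points with $|d^TX|>K/2$ is at most $Cr^2$. Together with (4), this shows that for every candidate at least half of the points satisfy
$$|u^TX|\le2K,\qquad|d^TX|\le K/2,\qquad|X_j-X_j'|\ge1/(20K).$$
At these points $|b^TX|\le5K/2$, so $|f(X)-f(X')|\ge a|b_j|/(20K)$ by (A4). No coordinate of $\tilde f$ has sign opposite to $b_j$. Therefore
$$\mathrm{sign}(b_j)\langle1,\chi\tilde f\rangle_M\ge a|b_j|/(80K),\tag{20}$$
and the third term vanishes if $b_j=0$.

Take $c_2=a/(500K)$. Every non-zero $b_j$ has $|b_j|\ge\varepsilon$, and $(H/N)^{1/2}\le r$. By (11), for large $C_0$ the relations (17)-(20) imply the last two lines of (16). ■

### 3.3. *Sample sizes*

In this subsection $K$ and $a$ are as in Theorem 3.1. Let $n^*$ be the smallest $n$ with $\mathcal R(n,n)\le1/3$.

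**COROLLARY 3.4** *Let $1\le\alpha\le2$, $s_0\le s\le p$ and $\varepsilon\le cs^{-1/2}$, where $s_0$ is large and $c$ is small. With $L=\log(p/\varepsilon)$,*
$$cL^{-1}\big(\varepsilon^{-2}+s\varepsilon^{-2/(\alpha+1)}\big)\le n^*\le CL^6\big(\varepsilon^{-2}+s\varepsilon^{-2/(\alpha+1)}\big).$$
*The first inequality holds for all $\alpha\ge1$.*

*Proof.* The function $\mathcal R(n,n)$ is nonincreasing in $n$. Remark 3.2 gives $n^*\ge c\varepsilon^{-2}$. Next take $n=\lfloor c's\varepsilon^{-2/(\alpha+1)}/\log(1/\varepsilon)\rfloor$. Since $s\le\varepsilon^{-2}$, we have $\log n\le3\log(1/\varepsilon)$. Thus (5) holds for small $c'$, and $s\log n\le n$ for large $s_0$. Theorem 3.1 gives $n^*>n$.

For the second inequality, take $n=N$ equal to the integer part of its right side. Then $\Lambda$ is at most $\log C$ plus an absolute multiple of $L$. So the conditions of Theorem 3.3 hold when $C$ is large. ■

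**COROLLARY 3.5** *Let $s\to\infty$, with $p\ge s$ bounded by a fixed power of $s$. Let $\varepsilon=cs^{-1/2}$, with $c$ from Theorem 3.1. Take $n=\lceil s^x\rceil$ and $N=\lceil s^y\rceil$ for fixed $1<x\le y$.*

*(i) If $\alpha\ge1$ and $\alpha(x-1)+y<2$, then $\mathcal R(n,N)\ge0.45$ for large $s$.*

*(ii) If $1\le\alpha\le2$ and $\alpha(x-1)+y>2$, then $\mathcal R(n,N)\to0$.*

*Proof.* The quantity $(s/n)^{\alpha/2}(s/N)^{1/2}$ is of order $s^{-(\alpha(x-1)+y-1)/2}$. Compare it with $s^{-1/2}$ in (5) and (8). ■

## 4. Examples

*Example* 4.1 *Predictors.* Let $X=X^\circ+\sigma\xi$, where $X^\circ$ is any vector satisfying (A1) and $\xi$ is an independent standard normal vector. Conditioning on $X^\circ$ shows that (A1)-(A3) hold with a constant that does not depend on $p$. This covers normal mixtures whose means are bounded in norm and whose covariance eigenvalues are bounded away from 0 and infinity. Independent centred predictors with uniformly bounded sub-Gaussian norms and densities are also covered, with (A2) following from [19]. In both cases Ruud's condition fails in general.

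*Example* 4.2 *Response functions.* Let $q(u)=F(\beta_0+\sigma u)$, where $|\beta_0|$, $\sigma$ and $1/\sigma$ are bounded and $\sigma>0$. Condition (A4) holds, with suitable constants, if $F$ is the logistic, normal, Cauchy or Gumbel distribution function. It still holds if the response is misclassified with a fixed probability below $1/2$. Theorem 3.3 with $\alpha=2$ then applies without knowing $F$.

*Example* 4.3 *Comparable coefficients.* Take $p$ and $\varepsilon$ as in Corollary 3.5. Table 1 gives the number of labelled observations that is necessary and sufficient.

Table 1. Minimax sample size for $N=n$, up to logarithmic factors.

| Predictors | Response function | Sample size |
|---|---|---|
| standard normal | Lipschitz | $s$ |
| unknown, (A1)-(A3) | Lipschitz derivative | $s^{4/3}$ |
| unknown, (A1)-(A3) | smoothness $\alpha\in[1,2]$ | $s^{1+1/(\alpha+1)}$ |
| unknown, (A1)-(A3) | Lipschitz | $s^{3/2}$ |

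Unlabelled data can close the gap. As $x$ decreases to 1 in Corollary 3.5, the critical value of $y$ tends to 2 for every $\alpha\in[1,2]$. Thus about $s^2$ unlabelled observations are needed, and are enough, to bring the number of responses down to that for normal predictors.

## 5. Conclusion

Kubkowski and Mielniczuk [12] showed that the KL projection can have the wrong support when Ruud's condition fails. We have found the statistical cost of recovering the right one. Under (A1)-(A5) with $\alpha\in[1,2]$, and in the parameter ranges of Section 3, the threshold for selection is $n^{-1/2}+(s/n)^{\alpha/2}(s/N)^{1/2}$ up to logarithmic factors. The lower bound also shows that no finite degree of smoothness restores the sample size $s\log p$ over all such designs.

Several questions remain. For $\alpha>2$ we have proved only the lower bound, together with the upper bound inherited from $\alpha=2$. Closing this gap seems to require a correction for the quadratic term omitted in (12). Our selector searches a net of exponential size, and we make no claim about polynomial-time procedures. The powers of the logarithms have not been optimized. Finally, (A2) and (A3) exclude discrete predictors.

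## 6. Appendix

*Proof of Lemma 2.1.* Rotate the coordinates so that $k$ lies along the first axis. If $\phi$ is the standard normal density, then $\phi(x)e^{i\|k\|x}=e^{-\|k\|^2/2}\phi(x-i\|k\|)$. Move the contour of integration in the first coordinate from $R$ to $R+i\|k\|$. The arguments of $F_1$ and $F_2$ stay in the strip, and the contributions at infinity vanish because these functions are bounded there. The expectation therefore equals
$$e^{-\|k\|^2/2}\,E\,F_1\big(x_1+u_1^T(\xi+ik)\big)F_2\big(x_2+u_2^T(\xi+ik)\big).$$
The bound follows. ■

*Proof of Lemma 2.2.* (i) Assume $d\ne0$ and put
$$V=\frac{\min\{|d^TX|^2,|d^TX|^{2\alpha}\}}{2K^2\|d\|^2}.$$
By (A1), $Ee^{2V}\le2$ and $EV^2\le C\|d\|^{4\alpha-4}$. Since $e^V\le1+Ve^V$, the Cauchy-Schwarz inequality gives $Ee^V\le\exp(C\|d\|^{2\alpha-2})$. By Markov's inequality, the sum of $m$ independent copies of $V$ exceeds $Cm\|d\|^{2\alpha-2}+x$ with probability at most $e^{-x}$.

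(ii) Take $1/2$-nets of the unit spheres of all coordinate subspaces of dimension $\min(k,p)$. Together they have at most $(5p)^k$ points. Apply (i) with $\alpha=1$ and $x=Ck\Lambda$ to each point. On each sphere, the supremum of $\|u^TX\|_m$ is at most twice its maximum over the net. ■
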